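# A short proof of the gap function characterization of equilibria in congested transit networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cepeda, Cominetti and Florian [Transportation Research Part B 40 (2006), 437–459] showed that the equilibria of a congested frequency-based transit network are the feasible flows at which an explicit non-negative gap function vanishes. We give a short and self-contained proof. The gap at each node is shown to be the least total excess time among all decompositions of the arc flows into strategy flows, and the theorem follows at once. The only fact used is that a cube is the convex hull of its vertices. As in the original model, the times-to-destination are taken to be finite. Frequencies may be zero or infinite, and no continuity or monotonicity is needed.

*Keywords:* Transit assignment; Common lines; Wardrop equilibrium; Gap function

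## 1. Introduction

Equilibrium in a congested transit network is defined by the strategies that passengers choose, whereas large scale computations are carried out with arc flows. It is therefore important to recognize an equilibrium from its arc flows alone. Theorem 3.2 of Cepeda et al. (2006) provides such a test, and the aim of this paper is to give a simpler proof of it.

The model goes back to Chriqui and Robillard (1975), whose passengers select a set of lines and board the first vehicle to arrive. Spiess and Florian (1989) and Nguyen and Pallottino (1988) carried this idea to general networks. The linear program of the former already contains the constraint that the total waiting time at a node is at least the ratio of flow to frequency on each outgoing arc. Cominetti and Correa (2001) let the frequencies depend on the flows, described the equilibria of the common-line problem, and proved the existence of network equilibria. Cepeda et al. (2006) obtained the gap function for this model, and Codina (2013) later recast the model as a variational inequality.

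The proof of Cepeda et al. has several stages. It starts from the description of common-line equilibria in Cominetti and Correa (2001), which rests on an auxiliary optimization problem and on the inverses of the maps $v_a\mapsto v_a/f_a(v_a)$. A lemma on the structure of optimal strategies turns this description into conditions on individual arcs. An iterative procedure then decomposes the arc flows into strategy flows, and the same lemma is used again to match the output of the procedure with the arc conditions.

The work closest to ours is that of Orlando et al. (2024) on the social optimum of the common-line problem. Their Theorem 3.1 states, for finite positive frequencies, that the least total waiting time compatible with given line flows is $\max_a v_a/f_a$. They obtain it by sorting the lines and eliminating them one at a time. That this value can be attained is already Eq. (4) of Cepeda et al. (2006). Orlando et al. use the formula to compare optimal and equilibrium costs, while relying on Cominetti and Correa (2001) for the description of the equilibria.

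Our contribution is to observe that this formula alone implies the gap function theorem, and to prove the formula in a few lines, with zero and infinite frequencies included. The argument never determines which strategies are optimal, and it involves no auxiliary convex problem, duality theorem or iterative procedure. Section 2 contains the whole argument, for common lines. Section 3 applies it at each node of a network and, in Section 3.3, recovers the arc conditions as a consequence. No result from the literature is used in the proofs.

## 2. The common-line problem at a given flow

Let $A$ be a finite set of lines joining one origin to one destination. Line $a$ has a travel time $t_a\in\mathbb R$ and an effective frequency that depends on its flow. Throughout this section a vector $v\ge 0$ of line flows is fixed, the demand is $x=\sum_{a\in A}v_a$, and $f_a\in[0,\infty]$ denotes the frequency of line $a$ at this flow.

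A *strategy* is a non-empty set $s\subseteq A$, and its total frequency is $F_s=\sum_{a\in s}f_a$. Strategies with $F_s=0$ have infinite transit time and are discarded. The remaining ones form a set $\mathscr S$, assumed non-empty. Each $s\in\mathscr S$ has a waiting time $w_s$ and boarding probabilities $\pi^s_a$, which vanish for $a\notin s$:

- if $F_s<\infty$, then $w_s=1/F_s$ and $\pi_a^s=f_a/F_s$ for $a\in s$;
- if $F_s=\infty$, then $w_s=0$ and $\pi^s$ is uniform on the lines of $s$ with infinite frequency.

The second case is the limiting convention of Cepeda et al. (2006). The transit time of $s$ and the minimal transit time are

$$T_s=w_s+\sum_{a\in A}t_a\pi_a^s,\qquad \tau=\min_{s\in\mathscr S}T_s .$$

A *decomposition* of $v$ is a vector of strategy flows $h=(h_s)_{s\in\mathscr S}\ge0$ that induces $v$, that is,

$$\text{(E)}\qquad v_a=\sum_{s\in\mathscr S}h_s\pi_a^s\quad\text{for all }a\in A .$$

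Summing over $a$ gives $\sum_s h_s=x$. The flow $v$ is an *equilibrium* if it has a decomposition that satisfies Wardrop's condition

$$\text{(W)}\qquad h_s>0\ \Rightarrow\ T_s=\tau .$$

Define

$$M=\max_{a\in A}\frac{v_a}{f_a},\qquad \Gamma=\sum_{a\in A}t_av_a+M-\tau x,$$

where $v_a/\infty=0$, $0/0=0$, and $v_a/0=\infty$ for $v_a>0$. A minimum over the empty set is $\infty$.

**Theorem 2.1.** *With $h$ ranging over the decompositions of $v$,*

$$\Gamma=\min_h\ \sum_{s\in\mathscr S}h_s\,(T_s-\tau). \tag{1}$$

*In particular $\Gamma\ge0$, and $\Gamma=0$ if and only if $v$ is an equilibrium.*

Thus $\Gamma$ is the time lost on non-optimal strategies when the line flows are explained in the most favorable way. The proof uses the following formula, which for finite positive frequencies is Theorem 3.1 of Orlando et al. (2024).

**Lemma 2.1.** *With $h$ ranging over the decompositions of $v$, one has $\min_h\sum_{s\in\mathscr S}h_sw_s=M$.*

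**Proof.** A line with $f_a=0$ has $\pi_a^s=0$ for every $s$. If such a line carries flow, there is no decomposition and both sides are $\infty$. Assume that this does not happen. Then $M<\infty$, and the ratios $v_a/f_a$ vanish outside $B=\{a:0<f_a<\infty\}$.

For $a\in B$ and $s\ni a$ we have $\pi_a^s=f_aw_s$, both sides being $0$ when $F_s=\infty$. For $a\in B$, equation (E) therefore reads

$$\frac{v_a}{f_a}=\sum_{s\ni a}h_sw_s . \tag{2}$$

Hence every decomposition satisfies $\sum_s h_sw_s\ge M$.

Conversely, the point $(v_a/f_a)_{a\in B}$ lies in the cube $[0,M]^B$, so it is a convex combination of the vertices. That is, there are weights $p_s\ge0$, indexed by the subsets $s\subseteq B$ and with sum $1$, such that

$$\frac{v_a}{f_a}=\sum_{s\ni a}Mp_s\quad\text{for all }a\in B.$$

Put $h_s=Mp_sF_s$ for non-empty $s\subseteq B$, put $h_{\{a\}}=v_a$ when $f_a=\infty$, and let all other $h_s$ be $0$. Then (2) holds on $B$, and the lines outside $B$ receive exactly their flows. So $h$ is a decomposition, and $\sum_sh_sw_s=M(1-p_\emptyset)\le M$. $\square$

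**Proof of Theorem 2.1.** By (E), every decomposition satisfies

$$\sum_{s\in\mathscr S}h_s(T_s-\tau)=\sum_{a\in A}t_av_a+\sum_{s\in\mathscr S}h_sw_s-\tau x .$$

Only the middle term on the right depends on $h$, so Lemma 2.1 gives (1). Each term $h_s(T_s-\tau)$ is non-negative, and all of them vanish exactly when (W) holds. Since the minimum is attained whenever it is finite, $\Gamma=0$ if and only if some decomposition satisfies (W). $\square$

Any choice of the weights $p_s$ will do. For $M>0$, an explicit one is $p_s=\prod_{a\in s}z_a\prod_{a\in B\setminus s}(1-z_a)$ with $z_a=v_a/(Mf_a)$. The procedure of Cepeda et al. (2006) corresponds to weights supported on a nested family of sets.

## 3. The network model

Let $(N,A)$ be a finite directed graph. Write $j_a$ for the head of arc $a$, and $A_i^+$ and $A_i^-$ for the sets of arcs leaving and entering node $i$. For each destination $d\in D\subseteq N$ and each node $i\ne d$ there is a demand $g_i^d\ge0$. A flow $v\in\mathscr V=[0,\infty)^{A\times D}$ is *feasible*, written $v\in\mathscr V_0$, if for each $d\in D$ one has $v_a^d=0$ on $A_d^+$ and

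$$x_i^d(v):=g_i^d+\sum_{a\in A_i^-}v_a^d=\sum_{a\in A_i^+}v_a^d\quad\text{for all } i\neq d. \tag{3}$$

Each arc has a travel time $t_a:\mathscr V\to[0,\infty)$ and an effective frequency $f_a:\mathscr V\to[0,\infty]$. These functions are arbitrary: the continuity, boundedness and monotonicity assumed by Cepeda et al. (2006) will not be used.

### 3.1. Network equilibria

At node $i$, the arcs $A_i^+$ and the frequencies $f_a(v)$ determine strategies $\mathscr S_i(v)$, waiting times $w_s(v)$ and probabilities $\pi_a^s(v)$ as in Section 2. The *times-to-destination* $\tau_i^d(v)$ solve the generalized Bellman equations

$$\tau_d^d=0,\qquad \tau_i^d=\min_{s\in\mathscr S_i(v)}\Big\{w_s(v)+\sum_{a\in s}\pi_a^s(v)\,[t_a(v)+\tau^d_{j_a}]\Big\}\quad (i\ne d). \tag{4}$$

As in the original model, these times are taken to be well-defined real numbers at the flows under consideration. Nothing about them is used other than (4). Put $t_a^d(v)=t_a(v)+\tau_{j_a}^d(v)$.

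The *local problem* at $(i,d)$ is the common-line problem with lines $A_i^+$, demand $x_i^d(v)$ and constant travel times $t_a^d(v)$, in which the frequency of line $a$ is $f_a$ regarded as a function of $v_a^d$ alone. At the line flows $(v_a^d)_{a\in A_i^+}$ these frequencies take the values $f_a(v)$.

**Definition 3.1** (Cominetti and Correa, 2001; Cepeda et al., 2006). A flow $v\in\mathscr V_0$ is a *network equilibrium* if, for all $d\in D$ and $i\ne d$, the vector $(v_a^d)_{a\in A_i^+}$ is an equilibrium of the local problem at $(i,d)$.

### 3.2. The gap function characterization

The next statement is Theorem 3.2 of Cepeda et al. (2006).

**Theorem 3.1.** *Let $v\in\mathscr V_0$ have finite times-to-destination. For all $d\in D$ and $i\neq d$,*

$$\sum_{a\in A_i^+}[t_a(v)+\tau_{j_a}^d(v)]\,v_a^d+\max_{a\in A_i^+}\frac{v_a^d}{f_a(v)}\ \ge\ \tau_i^d(v)\sum_{a\in A_i^+}v_a^d . \tag{5}$$

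*Moreover, $v$ is a network equilibrium if and only if equality holds for all these pairs $(i,d)$.*

**Proof.** In the local problem at $(i,d)$, the demand is $\sum_{a\in A_i^+}v_a^d$ by (3), and the minimal transit time is $\tau_i^d(v)$ by (4). The left side of (5) minus the right side is therefore the quantity $\Gamma$ of that problem. Apply Theorem 2.1. $\square$

Denote this difference by $\Gamma_i^d(v)$. Since $\tau_d^d=0$ and $v_a^d=0$ on $A_d^+$, equation (3) gives

$$\sum_{i\ne d}\sum_{a\in A_i^+}\big[\tau_{j_a}^d(v)-\tau_i^d(v)\big]v_a^d=\sum_{i\ne d}\tau_i^d(v)\Big[\sum_{a\in A_i^-}v_a^d-\sum_{a\in A_i^+}v_a^d\Big]=-\sum_{i\neq d}g_i^d\,\tau_i^d(v).$$

The sum of all the $\Gamma_i^d(v)$ is thus the gap function of Cepeda et al.,

$$G(v)=\sum_{d\in D}\Big[\sum_{a\in A}t_a(v)v_a^d+\sum_{i\ne d}\max_{a\in A_i^+}\frac{v_a^d}{f_a(v)}-\sum_{i\ne d}g_i^d\,\tau_i^d(v)\Big].$$

Under the hypothesis of Theorem 3.1 it follows that $G(v)\ge0$, with equality exactly when $v$ is a network equilibrium.

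Formula (1) also gives a meaning to positive values of $G$. If $G(v)\le\varepsilon$, there are decompositions of the local flows whose total excess time is at most $\varepsilon$. For any $\delta>0$, the flow they place on strategies that exceed the minimal time by $\delta$ or more, summed over all nodes and destinations, is at most $\varepsilon/\delta$.

### 3.3. The conditions on individual arcs

The arc conditions from which Cepeda et al. (2006) derive their theorem were not needed above, and they can now be deduced from it. We return to the notation of Section 2 and call a strategy *optimal* if $T_s=\tau$. A line with $t_a<\tau$ has finite frequency, because $f_a=\infty$ implies $t_a=T_{\{a\}}\ge\tau$.

**Proposition 3.1.** *The flow $v$ is an equilibrium of the common-line problem if and only if there is a real number $\alpha\ge0$ such that, for all $a\in A$,*

$$\text{(C)}\qquad\begin{cases}v_a=\alpha f_a&\text{if }t_a<\tau,\\ v_a\le\alpha f_a&\text{if }t_a=\tau\text{ and }f_a<\infty,\\ v_a=0&\text{if }t_a>\tau,\end{cases}$$

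*with $\alpha=0$ in case every optimal strategy contains a line of infinite frequency.*

For finite positive frequencies the last clause is void, and this is Theorem 2.1 of Cepeda et al. Applied to each local problem, it gives their Theorem 3.1. The proof uses a quantity $\rho$ that comes from the dual constraints in Spiess and Florian (1989).

**Proof.** Let $\check s=\{a:t_a<\tau\}$ and $\rho=1-\sum_{a\in\check s}(\tau-t_a)f_a$. For $0<F_s<\infty$,

$$F_s(T_s-\tau)=1-\sum_{a\in s}(\tau-t_a)f_a\ \ge\ \rho .$$

If $F_{\check s}>0$, equality holds for $s=\check s$, and otherwise $\rho=1$. Hence $\rho\ge0$, and $\rho=0$ exactly when some optimal strategy has $F_s<\infty$. The last clause of the proposition therefore says that $\rho\alpha=0$.

For real $\alpha\ge M$, the definitions of $\Gamma$ and $\rho$ give

$$\Gamma+(\alpha-M)=\sum_{a:\,t_a>\tau}(t_a-\tau)v_a+\sum_{a:\,t_a<\tau}(\tau-t_a)(\alpha f_a-v_a)+\rho\alpha, \tag{6}$$

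and every term on the right is non-negative. If $v$ is an equilibrium, then $\Gamma=0$ by Theorem 2.1, so $M<\infty$. Taking $\alpha=M$ makes every term in (6) vanish, which yields (C) and $\rho\alpha=0$.

Conversely, (C) implies $\alpha\ge M$, and together with $\rho\alpha=0$ it makes the right side of (6) vanish. Then $\Gamma\le0$, and $v$ is an equilibrium by Theorem 2.1. $\square$

The last clause cannot be omitted. Take a bus line with $t_1=1$ and $f_1=1/10$, a walk arc with $t_2=5$ and $f_2=\infty$, and $v=(1,0)$. Then $\tau=5$ and (C) holds with $\alpha=10$, although $\Gamma=6$. If $f_2$ is replaced by a large finite number, as in the convention of Cepeda et al., then $t_2<\tau$ and the first case of (C) forces $\alpha=0$. The clause retains this information in the limit.

## 4. Conclusion

The gap function of Cepeda et al. (2006) is the least total excess time among the strategy flows that induce the given arc flows. Once this is seen, its non-negativity and the description of its zeros are restatements of Wardrop's condition. The argument examines one flow vector at a time, which is why it needs no regularity of the travel times or frequencies. For the same reason it does not address the existence of equilibria or the convergence of algorithms for computing them.

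## References

Cepeda, M., Cominetti, R., Florian, M., 2006. A frequency-based assignment model for congested transit networks with strict capacity constraints: characterization and computation of equilibria. Transportation Research Part B 40 (6), 437–459.

Chriqui, C., Robillard, P., 1975. Common bus lines. Transportation Science 9, 115–121.

Codina, E., 2013. A variational inequality reformulation of a congested transit assignment model by Cominetti, Correa, Cepeda, and Florian. Transportation Science 47 (2), 231–246.

Cominetti, R., Correa, J., 2001. Common-lines and passenger assignment in congested transit networks. Transportation Science 35 (3), 250–267.

Nguyen, S., Pallottino, S., 1988. Equilibrium traffic assignment for large scale transit networks. European Journal of Operational Research 37 (2), 176–186.

Orlando, V.M., Degano, I.L., Lotito, P.A., 2024. An analysis of Wardrop equilibrium and social optimum in congested transit networks. arXiv:2405.15631.

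Spiess, H., Florian, M., 1989. Optimal strategies: a new assignment model for transit networks. Transportation Research Part B 23 (2), 83–102.
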